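\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage{times}

\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\PO}{PO}
\DeclareMathOperator{\NPO}{NPO}
\DeclareMathOperator{\LPO}{LPO}

\title{Sharp Bounds for Greedy and Lazy Push-Out in FIFO Queues with Heterogeneous Processing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study a single-core FIFO queue that stores $B$ packets, each requiring up to $k$ processing cycles. Kogan et al.\ proposed a greedy push-out policy $\PO$ and a lazy policy $\LPO$ for this model, and asked for an upper bound on the competitive ratio of $\PO$ and for matching bounds on both. We find the leading term of both ratios as $k\to\infty$, uniformly in $B\ge2$. For fixed $B$ both ratios are $\frac1B\log_{\lambda}k+O_B(1)$, where $\lambda>1$ solves $\lambda^{B-1}=\lambda^{B-2}+1$. For $B\ge\ln^2k$ the ratio of $\PO$ is $\frac{\ln k}{1+\ln\ln k}+O(1)$, and that of $\LPO$ is larger by $(1+o(1))\frac{\ln k}{(\ln\ln k)^2}$. The same estimates hold if the offline optimum is replaced by the other push-out policy, or by the greedy policy without push-out. Thus the factors $3/2$ and $5/4$ by which $\PO$ and $\LPO$ were known to beat each other can be raised, asymptotically, to the full competitive ratios.

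\medskip
{\bf Keywords}: Buffer Management, FIFO Queues, Push-Out, Online Algorithms, Competitive Analysis, Lower Bounds.
\end{abstract}

\section{Introduction}

A network processor may spend a few cycles on one packet and a great many on the next. If packets wait in a bounded First-In-First-Out (FIFO) queue, an expensive packet at the head delays all the others, and the buffer may overflow in the meantime. A natural remedy is to let a cheap arrival push out the most expensive stored packet.

Kogan, L\'opez-Ortiz, Nikolenko, Sirotkin, and Tugaryov~\cite{KLNST} studied two policies based on this rule. The policy $\PO$ sends each packet as early as it can. The lazy policy $\LPO$ postpones the last cycle of each packet until the whole buffer is ready to leave. For a buffer of $B$ packets, each requiring at most $k$ cycles, they bounded the competitive ratio of $\LPO$ from above by $\ln k+3+o(1)$. Their lower bounds for the two policies are about $\log_Bk+1$ for $k\ge B$, and less than $2$ for $k<B$. They also showed that $\PO$ can send $3/2$ times as many packets as $\LPO$, and that $\LPO$ can send $5/4$ times as many as $\PO$. They left two problems open: to give an upper bound for $\PO$, and to close the gaps between the bounds. In this paper we determine how far each of these results can be improved.

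\subsection{Our Contributions}

Let $\lambda_B>1$ solve $\lambda^{B-1}=\lambda^{B-2}+1$. Thus $\lambda_2=2$, $\lambda_3$ is the golden ratio, and $B\ln\lambda_B\sim\ln B$ for large $B$. We prove that the competitive ratios are as follows, as $k\to\infty$ and uniformly in $B$.

\begin{center}
\renewcommand{\arraystretch}{2.3}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{c|c|c}
Buffer size & $\PO$ & $\LPO$\\\hline
$2\le B\le\ln k$ & $\dfrac{\ln k}{B\ln\lambda_B}+O(1)$ & $\dfrac{\ln k}{B\ln\lambda_B}+O\Bigl(\dfrac{B}{\ln^2B}\Bigr)$\\
$B\ge\ln k$ & $(1+o(1))\dfrac{\ln k}{\ln\ln k}$ & $(1+o(1))\dfrac{\ln k}{\ln\ln k}$\\
$B\ge\ln^2k$ & $\dfrac{\ln k}{1+\ln\ln k}+O(1)$ & $\dfrac{\ln k}{\ln\ln k}+O\Bigl(\dfrac{\ln k}{(\ln\ln k)^4}\Bigr)$
\end{tabular}
\end{center}

Every error term is of smaller order than the leading term, so both open problems are settled asymptotically. In particular, no buffer size makes either policy constant-competitive, and for $B\ge\ln k$ the upper bound of~\cite{KLNST} can be improved by a factor of $(1+o(1))\ln\ln k$ and no more. The last row is precise enough to tell the policies apart: laziness adds $(1+o(1))\ln k/(\ln\ln k)^2$ to the ratio.

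Our lower bounds do not need a clairvoyant opponent. The table is unchanged if $\PO$ is measured against $\LPO$, if $\LPO$ is measured against $\PO$, or if either is measured against the greedy non-push-out policy $\NPO$ (Theorem~\ref{thm:main}). For $B\le\ln k$ the opponent may even be the same policy with a smaller buffer (Theorem~\ref{thm:belady}). In that range, one extra buffer place can divide the throughput by essentially the whole competitive ratio. Our upper bounds, in contrast, hold against an offline algorithm that is free of the FIFO constraint. All the results are for a single core. The lower bounds of Section~\ref{sec:lower} are proved in the Appendix.

\subsection{Related Work}

Keslassy et al.~\cite{KKSS} introduced heterogeneous processing into competitive buffer management. They showed that without the FIFO constraint it is optimal to combine push-out with serving the least residual work first. The closest work to ours is~\cite{KLNST}, together with its journal version~\cite{KLNS}. Related papers separate the processing order from the transmission order~\cite{semi}, allow packets of different sizes~\cite{KLNSS}, or hide the characteristics of a packet on arrival~\cite{CS}. Goldwasser~\cite{G} surveys the wider area. We know of no earlier logarithmic upper bound for $\PO$, and of no earlier unbounded lower bound for either policy when $B\ge k$.

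We use three ideas from~\cite{KLNST}. The first is to account for $\LPO$ one buffer-emptying iteration at a time. The second is to send packets on successively smaller scales, so that each scale pushes out the previous one. The third, from their $5/4$ example, is that a full buffer can protect a policy from expensive packets. Their lower bound $\lfloor\log_Bk\rfloor+1-O(1/B)$ should be read with $\log_Bk$ fixed, since the error accumulates over the levels of the construction. Read this way, it is consistent with our upper bounds for small $B$.

Direct comparisons between online algorithms have been studied for other problems, for example paging~\cite{DLM}. In paging, more memory can hurt the FIFO rule~\cite{BNS}, even by an unbounded factor~\cite{FI}. Theorem~\ref{thm:belady} is an analogue of this anomaly for push-out queues.

\subsection{Model Description}

We use the model of~\cite{KLNST} with one core. The buffer holds $B\ge2$ packets and is initially empty. A packet $p$ occupies one place and requires $r(p)\in\{1,\dots,k\}$ cycles. We call $r(p)$ its \emph{length}; it is known on arrival. A \emph{unit packet} has length $1$. The \emph{residual} of a stored packet is the number of cycles it still needs, and the \emph{work} in a buffer is the sum of the residuals.

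Each time slot has three phases:
\begin{enumerate}
\item[(i)] packets arrive one by one and are accepted or rejected, possibly pushing out stored packets;
\item[(ii)] one stored packet receives a cycle;
\item[(iii)] this packet is transmitted if its residual is now zero.
\end{enumerate}
A packet that is rejected or pushed out is \emph{lost}. A slot in which a policy loses a packet is \emph{congested} for that policy.

Let $A(\sigma)$ be the number of packets that an algorithm $A$ transmits on a finite input $\sigma$. For two algorithms $A$ and $X$, put
\[
R(A,X)=\inf\{\alpha:\ \text{there is $\beta$ such that } X(\sigma)\le\alpha A(\sigma)+\beta\text{ for all }\sigma\}.
\]
Here $\beta$ may depend on $B$ and $k$. The competitive ratio of $A$ is $R(A,\OPT)$, where $\OPT$ is an optimal offline FIFO algorithm. We write $\OPT^*$ for an optimal offline algorithm with buffer size $B$ that may process packets in any order, with preemption. Then $R(A,X)\le R(A,\OPT^*)$ for every $X$ considered in this paper.

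Throughout,
\[
L=\ln k,\qquad \rho=\ln\ln k,\qquad S=\lfloor\sqrt k\rfloor,\qquad \ln^+z=\max\{\ln z,0\}.
\]
We assume that $k$ exceeds a sufficiently large absolute constant. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute, and $o(1)$ refers to $k\to\infty$, uniformly in $B$.

The equation $\lambda^{B-2}(\lambda-1)=1$ has a unique root $\lambda_B>1$, and $\lambda_B\le2$. Put
\[
x_B=1-1/\lambda_B=\lambda_B^{-(B-1)}.
\]
Since $\frac12\ln\lambda_B\le x_B\le\ln\lambda_B$, the number $w=(B-1)\ln\lambda_B$ satisfies $w+\ln w=\ln(B-1)+O(1)$. Hence $w\sim\ln B$ as $B\to\infty$, and for all $B\ge2$
\begin{equation}\label{eq:lambda}
B\ln\lambda_B=\Theta(\ln B),\qquad Bx_B=\Theta(\ln B).
\end{equation}

\subsection{The Algorithms}

All three policies of~\cite{KLNST} append an arriving packet $p$ to the queue if there is room. If the buffer is full, $\NPO$ rejects $p$. The policies $\PO$ and $\LPO$ instead find the first packet $q$, counting from the head, with maximal residual. If $r(p)$ is strictly less than this residual, they push out $q$ and append $p$. Otherwise they reject $p$. A packet with residual $1$ is therefore never pushed out.

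$\NPO$ and $\PO$ always process the head of the queue. $\LPO$ acts as follows after the arrival phase, if its buffer is nonempty and no flush is in progress.
\begin{itemize}
\item If some residual exceeds $1$, it processes the first such packet. A maximal interval of slots of this kind is a \emph{work phase}.
\item If all $m$ stored packets have residual $1$, it starts a \emph{flush}: it processes and transmits these packets in the current slot and the next $m-1$ slots. Packets accepted in the meantime wait behind them.
\end{itemize}
Each of the three policies performs one unit of work in every slot in which its buffer is nonempty. Our main result follows.

\begin{theorem}\label{thm:main}
Let $A\in\{\PO,\LPO\}$ and $X\in\{\NPO,\PO,\LPO,\OPT,\OPT^*\}\setminus\{A\}$.
\begin{enumerate}
\item[(1)] If $2\le B\le L$, then $R(A,X)$ equals $\frac{L}{B\ln\lambda_B}+O(1)$ for $A=\PO$ and $\frac{L}{B\ln\lambda_B}+O\bigl(\frac{B}{\ln^2B}\bigr)$ for $A=\LPO$.
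\item[(2)] If $B\ge L$, then $R(A,X)=(1+o(1))\frac L\rho$.
\item[(3)] If $B\ge L^2$, then $R(A,X)$ equals $\frac{L}{\rho+1}+O(1)$ for $A=\PO$ and $\frac L\rho+O\bigl(\frac{L}{\rho^4}\bigr)$ for $A=\LPO$.
\end{enumerate}
\end{theorem}

By \eqref{eq:lambda}, the relative error in (1) is $O(1/\rho)$. Theorem~\ref{thm:main} is the combination of Theorems~\ref{thm:small}, \ref{thm:large}, and~\ref{thm:upper} below, because $R(A,\NPO)\le R(A,\OPT)\le R(A,\OPT^*)$.

\section{Separating Two Policies}\label{sec:sep}

In this section $A\in\{\PO,\LPO\}$ and $X\in\{\NPO,\PO,\LPO\}\setminus\{A\}$. To make $X$ do much better than $A$, we want $A$ to accept long packets that $X$ rejects. A \emph{separated state} is a moment in an arrival phase at which $A$ is empty while $X$ is full and has no residual above $S$.

\begin{lemma}\label{l:sep}
Suppose that after some arrival phase $X$ is full, is not in a flush, and has no residual above $S$. Suppose also that the amounts of work in the two buffers satisfy $W_X\ge W_A+B$. Then the input can be continued to a separated state using only unit packets. If all residuals in $X$ equal $S$, then at most $W_A/(S-1)$ unit packets are used.
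\end{lemma}
\begin{proof}
Number the current slot $1$. If $X=\LPO$, send nothing. Then $X$ transmits nothing during the first $W_X-B\ge W_A$ slots, and $A$ is empty in slot $W_A+1$.

Otherwise, each time $X$ transmits a packet, send a unit packet in the next slot. This keeps $X$ full after every arrival phase. Stop in the first slot $T$ in which $A$ is empty after the arrival phase. At most $B-1$ packets are sent in slots $2,\dots,W_X$, and $W_A+B-1<W_X$, so $T\le W_X$. If $\tau$ packets are sent in total, then $T-1\le W_A+\tau$. If all initial residuals in $X$ equal $S$, then also $\tau S\le T-1$, which gives $\tau\le W_A/(S-1)$.\qed
\end{proof}

\begin{lemma}\label{l:start}
A separated state can be reached from empty buffers.
\end{lemma}
\begin{proof}
In each case we establish the hypothesis of Lemma~\ref{l:sep}.

If $X=\NPO$, send $B$ packets of length $2$ and then $B$ unit packets, all in one slot. Then $W_X=2B$ and $W_A=B$.

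If $(A,X)=(\LPO,\PO)$, send $B$ packets of length $2$ in slot $1$. At the start of slot $B+1$, $\LPO$ has $B$ packets of residual $1$, while $\PO$ has work $B$ and $\lfloor B/2\rfloor$ free places. Send $\lfloor B/2\rfloor$ packets of length $3$. Only $\PO$ accepts them, so $W_A=B$ and $W_X=B+3\lfloor B/2\rfloor\ge2B$.

If $(A,X)=(\PO,\LPO)$, first use the previous case to make $\LPO$ empty and $\PO$ full with residuals at most $3$. In the same arrival phase send $B$ packets of length $4$. Then $W_X=4B$ and $W_A\le3B$.\qed
\end{proof}

Our hard inputs consist of \emph{rounds}. A round leads from one separated state to another in four steps.
\begin{enumerate}
\item \emph{Loading.} In the current arrival phase, $B$ packets of length at least $S$ arrive. $A$ accepts them and $X$ rejects them.
\item \emph{Pause.} Nothing more arrives for $BS$ slots, counting the current one. After this $X$ is empty.
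\item \emph{Descent.} $N$ packets arrive one at a time. A packet of length $a$ arrives in the first slot of its own \emph{gap} of $a$ slots, and the gaps are consecutive. $X$ transmits each packet by the end of its gap.
\item \emph{Reset.} In the next slot $B$ packets of length $S$ arrive and fill $X$. We then apply Lemma~\ref{l:sep}. This requires $W_A\le BS-B$, which we check in each construction.
\end{enumerate}
By Lemma~\ref{l:start}, we can play any number of rounds after a fixed prefix. So if $A$ transmits at most $N_A$ packets per round, then
\begin{equation}\label{eq:round}
R(A,X)\ge N/N_A.
\end{equation}

\section{Competitiveness of Push-Out Policies}

\subsection{Lower Bounds}\label{sec:lower}

For a small buffer we choose the descent so that every arrival pushes out the packet being processed. The lengths then obey a linear recurrence. For $B=3$ they are Fibonacci numbers, as in the following excerpt, where the head of the queue is on the left.

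\begin{center}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{c|c|c|c|c}
Arrival & Queue of $A$ after arrival & Queue of $A$ after the gap & \#$A$ & \#$X$\\\hline
$8$ & $21,\ 13,\ 8$ & $13,\ 13,\ 8$ & $0$ & $1$\\
$5$ & $13,\ 8,\ 5$ & $8,\ 8,\ 5$ & $0$ & $2$\\
$3$ & $8,\ 5,\ 3$ & $5,\ 5,\ 3$ & $0$ & $3$
\end{tabular}
\end{center}

\begin{theorem}\label{thm:small}
Let $A\in\{\PO,\LPO\}$ and $X\in\{\NPO,\PO,\LPO\}\setminus\{A\}$. If $2\le B\le L$, then $R(A,X)\ge\frac{L}{B\ln\lambda_B}-O(1)$.
\end{theorem}

The same descent shows that a larger buffer can be harmful.

\begin{theorem}\label{thm:belady}
Let $1\le B'<B\le L$. Let $A$ be $\PO$ or $\LPO$ with buffer size $B$, and let $X$ be any of $\NPO$, $\PO$, $\LPO$ with buffer size $B'$. Then $R(A,X)\ge\frac{L}{B\ln\lambda_B}-O(1)$.
\end{theorem}

For a large buffer it is better to descend more slowly and let $A$ finish some packets. We let the lengths fall by a factor of $\ln k$ every $B$ arrivals.

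\begin{theorem}\label{thm:large}
Let $A\in\{\PO,\LPO\}$ and $X\in\{\NPO,\PO,\LPO\}\setminus\{A\}$. If $B\ge L$, then $R(A,X)$ is at least $\frac{L}{\rho+1}-O(1)$ for $A=\PO$ and at least $\frac L\rho-O(1)$ for $A=\LPO$.
\end{theorem}

\subsection{Upper Bounds on the Competitive Ratios of $\PO$ and $\LPO$}

\begin{theorem}\label{thm:upper}
For $A\in\{\PO,\LPO\}$, the expressions in parts (1)--(3) of Theorem~\ref{thm:main} are upper bounds on $R(A,\OPT^*)$ in the respective ranges of $B$.
\end{theorem}

The proof weighs two costs of a packet that $\OPT^*$ transmits and $A$ loses. If the packet is long compared with the one that $A$ is processing, it takes much of the time of $\OPT^*$. If it is short, it occupies a place in the buffer of $A$ until the residuals there have fallen to its level.

For $\PO$ we consider the slots in which its buffer is nonempty, and for $\LPO$ the slots of its work phases. The packet processed in such a slot $t$ is \emph{active}, and $h(t)$ is its residual after the arrival phase. The slot is a \emph{completion} if $h(t)=1$ for $\PO$, or if $h(t)=2$ for $\LPO$. A packet completed by $\PO$ leaves at once. A packet completed by $\LPO$ stays until the next flush. For any slot $t$, let $M(t)$ be the largest residual in the buffer of $A$ after the arrival phase.

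\begin{lemma}\label{l:basic}
\begin{enumerate}
\item[(1)] If $A$ loses $p$ in slot $t$, then $A$ is full after the arrival phase and $r(p)\ge M(t)$.
\item[(2)] If $h(t)$ and $h(t+1)$ are defined and $t$ is not a completion, then $h(t+1)\le h(t)-1$.
\item[(3)] If $t$ is a congested slot in a work phase of $\LPO$, then $h\le M(t)$ for the rest of that phase.
\item[(4)] If $t$ is congested for $\PO$, then $\PO$ is nonempty and $h\le M(t)$ in all slots from $t$ through the $B$-th transmission counted from $t$. There are at most $B\,M(t)$ such slots.
\end{enumerate}
\end{lemma}
\begin{proof}
An arrival at a full buffer leaves it full and does not increase the largest residual. This proves (3). It also proves (1), because a packet is lost only when its length is at least the current largest residual.

For (2), the active packet starts slot $t+1$ with residual $h(t)-1$. It stays active unless it is pushed out. In that case it had the largest residual in a full buffer, so $M(t+1)\le h(t)-1$.

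For (4), we claim that after $j<B$ transmissions the buffer has at least $B-j$ packets, and the first $B-j$ of them have residual at most $M(t)$. This is true for $j=0$. It is clearly preserved by processing, by transmission, and by arrivals that do not push out one of these packets. If one of them is pushed out, then it had the largest residual. The buffer is then still full, with all residuals at most $M(t)$, and the claim follows. By (2), each of the $B$ transmissions takes at most $M(t)$ slots.\qed
\end{proof}

Let $J=[u,v]$ be an interval of slots on which $h$ is defined, and let $c$ be the number of completions in $J$. A set $P$ of packets is \emph{admissible} for $J$ if every $p\in P$ satisfies two conditions:
\begin{itemize}
\item $\OPT^*$ gives $p$ all of its $r(p)$ cycles within $J$;
\item $A$ loses $p$ in a slot $t_p\ge u$, and $r(p)\ge h(t)$ for all $t\in J$ with $t\ge t_p$.
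\end{itemize}
We allow $t_p>v$. To bound $|P|$, we use the non-increasing envelope of $h$:
\[
\mu(t)=\max_{t\le t'\le v}h(t')\quad(t\in J),\qquad\mu(v+1)=1.
\]
Call $t\in J$ \emph{flat} if $\mu(t+1)=\mu(t)$, and \emph{falling} otherwise. For real $y\in[1,\mu(u))$, let $t(y)$ be the last slot with $\mu(t)>y$. For $p\in P$, let $\mu_p$ be the value of $\mu$ in the first slot in which $\OPT^*$ processes $p$. Finally, let $m(t)=B$ for $\PO$. For $\LPO$, let $m(t)$ be $B$ minus the number of completions in $[u,t-1]$. In both cases $1\le m(t)\le B$.

\begin{lemma}\label{l:budgets}
Let $P$ be admissible for $J$.
\begin{enumerate}
\item[(1)] For every $y\in[1,\mu(u))$, at most $m(t(y))-1$ packets $p\in P$ satisfy $r(p)\le y<\mu_p$.
\item[(2)] Cut $J$ into \emph{runs} after every completion. The sum of $1/\mu(t)$ over the flat slots of a run is at most $1$. It is $0$ if the run does not end with a completion.
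\end{enumerate}
\end{lemma}
\begin{proof}
(1) Put $t=t(y)$. Since $\mu(t)>y\ge\mu(t+1)$, we have $h(t)>y$. Let $r(p)\le y<\mu_p$. Then $\OPT^*$ starts $p$ no later than slot $t$, so $p$ has arrived by then. As $r(p)<h(t)$, admissibility gives $t_p>t$. Hence $p$ is in the buffer of $A$ after the arrival phase of $t$. It is not active, because its residual is at most $y$. For $\LPO$, another $B-m(t)$ places hold completed packets, which are never lost. This leaves $m(t)-1$ places.

(2) Let $\nu$ be the value of $\mu$ in the slot after the run. By Lemma~\ref{l:basic}(2), $h$ strictly decreases along the run, so $\mu(t)=\max\{h(t),\nu\}$ there. Every flat slot therefore has $h(t)\le\nu$ and $\mu(t)=\nu$, and there are at most $\nu$ such slots. A run without a completion is the last one. It has $\nu=1$ and $h\ge2$, so it has no flat slots.\qed
\end{proof}

For $0<x<1$ put
\[
H(x)=x\ln\frac1x+(1-x)\ln\frac1{1-x},\qquad U(x)=\bigl(x(B-1)+1-x\bigr)\frac LB .
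\]

\begin{lemma}\label{l:entropy}
If $P$ is admissible for $J$, then $H(x)\,|P|\le B\,U(x)+c$ for every $x\in(0,1)$.
\end{lemma}
\begin{proof}
Put $z_p=r(p)/\mu_p$. Integrating Lemma~\ref{l:budgets}(1) against $dy/y$ gives
\begin{equation}\label{eq:space}
\sum_{p\in P}\ln^+(1/z_p)\le(B-1)L.
\end{equation}
Give a flat slot weight $1/\mu(t)$ and a falling slot weight $(1-x)\ln\frac{\mu(t)}{\mu(t+1)}$. By Lemma~\ref{l:budgets}(2), the total weight of $J$ is at most $(1-x)L+c$.

Let $\omega_p$ be the total weight of the slots in which $\OPT^*$ processes $p$, and suppose that $d$ of them are falling. Since $\mu$ takes positive integer values, $d<\mu_p$. In the $i$-th of these falling slots $\mu(t)\le\mu_p-i+1$, and hence
\[
\frac{\mu(t)}{\mu(t+1)}\ge\frac{\mu(t)}{\mu(t)-1}\ge\frac{\mu_p-i+1}{\mu_p-i}.
\]
Each of the other $r(p)-d$ slots has weight at least $1/\mu_p$. With $\xi=d/\mu_p$, we obtain
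\[
x\ln^+\frac1{z_p}+\omega_p\ \ge\ \Bigl[x\ln\frac1{z_p}+z_p\Bigr]+\Bigl[(1-x)\ln\frac1{1-\xi}-\xi\Bigr].
\]
Both brackets are convex, with minima at $z_p=x$ and $\xi=x$. So the right-hand side is at least $H(x)$. Now sum over $p$, using \eqref{eq:space} and the fact that different packets use different slots.\qed
\end{proof}

For $\LPO$, each completion removes a usable place from the buffer. The next lemma takes this into account. Define the non-decreasing function $g$ by $g(w)=1$ for $0\le w\le1$ and $g(w)=e^{w-1}/w$ for $w\ge1$.

\begin{lemma}\label{l:lazy}
If $A=\LPO$ and $P$ is admissible for $J$, then for every $s\ge1$
\[
|P|\le\frac Bs\Bigl(L+\int_0^sg(w)\,dw\Bigr)+g(s)(L+1).
\]
\end{lemma}
\begin{proof}
For all $w,z>0$,
\begin{equation}\label{eq:tangent}
1\le\frac1w\ln^+\frac1z+g(w)z.
\end{equation}
Indeed, for $w\ge1$ the function $\frac1w\ln\frac1z+g(w)z$ has its minimum $1$ at $z=e^{1-w}$. The case $w<1$ follows from the case $w=1$.

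Put $w_t=s\,m(t)/B$, which is non-increasing in $t$, and let
\[
I_p=\int_{\{y:\ r(p)\le y<\mu_p\}}\frac{dy}{y\,w_{t(y)}}.
\]
Suppose that $\OPT^*$ processes $p$ in slot $t$. Then $\mu(t)\le\mu_p$, and $t(y)\ge t$ whenever $y<\mu(t)$. Therefore $\frac1{w_t}\ln^+\frac{\mu(t)}{r(p)}\le I_p$, and \eqref{eq:tangent} gives $1\le I_p+g(w_t)r(p)/\mu(t)$. Averaging over the $r(p)$ slots of $p$ and summing over $p$, we get
\[
|P|\le\sum_{p\in P}I_p+\sum_{t\in J}\frac{g(w_t)}{\mu(t)}.
\]
The first sum is at most $BL/s$ by Lemma~\ref{l:budgets}(1). In a falling slot $1/\mu(t)\le\ln\frac{\mu(t)}{\mu(t+1)}$, so falling slots contribute at most $g(s)L$ to the second sum. The function $m$ is constant on each run and differs between runs. By Lemma~\ref{l:budgets}(2), flat slots thus contribute at most
\[
\sum_{m=1}^Bg(sm/B)\le g(s)+\frac Bs\int_0^sg(w)\,dw .
\]
Adding the three bounds proves the lemma.\qed
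\end{proof}

It remains to divide an arbitrary input into intervals to which these lemmas apply. Call a packet \emph{missed} if $\OPT^*$ transmits it and $A$ loses it. Clearly $\OPT^*(\sigma)$ is at most $A(\sigma)$ plus the number of missed packets. We start with $\PO$, which has no flushes to mark the intervals.

\begin{lemma}\label{l:po}
For every $x\in(0,1)$, $R(\PO,\OPT^*)\le5+\max\{U(x),1\}/H(x)$.
\end{lemma}
\begin{proof}
We cover the congested slots by disjoint \emph{epochs}. Let $u_0$ be the first congested slot after the previous epoch, or the first of all if there is no previous epoch. Given $u_i$, let $v_i$ be the slot of the $B$-th transmission counted from $u_i$. If some congested $t\in(u_i,v_i]$ has $M(t)<M(u_i)$, let $u_{i+1}$ be the first such slot. Since $M$ takes positive integer values, the process stops at some index $n$. The epoch is $[u_0,v_n]$.

For $t$ in the epoch put $\theta(t)=M(u_i)$, where $i$ is the largest index with $u_i\le t$. The function $\theta$ is non-increasing, and $h\le\theta$ by Lemma~\ref{l:basic}(4). By construction, $M(t)\ge\theta(t)$ in every congested slot of the epoch. So by Lemma~\ref{l:basic}(1), a packet lost in a slot $t$ of the epoch has length at least $\theta(t)$. Its length is therefore at least $M(u_n)$, and at least $h(t')$ for all $t'\in[t,v_n]$.

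Let $J=[u_0,u_n-1]$, which may be empty, and let $c$ be the number of completions in $J$. Then $\PO$ transmits $B+c$ packets in the epoch. Consider the missed packets lost in the epoch.
\begin{itemize}
\item At most $B$ arrived before $u_0$, since they were all in the buffer of $\PO$ at the start of that slot.
\item At most $2B$ are in the buffer of $\OPT^*$ at the end of slot $u_n-1$ or at the end of slot $v_n$.
\item At most $B$ are processed by $\OPT^*$ entirely within $[u_n,v_n]$, since this interval has at most $B\,M(u_n)$ slots.
\item The rest are processed by $\OPT^*$ entirely within $J$, and form an admissible set.
\end{itemize}
By Lemma~\ref{l:entropy}, their total number is at most
\[
4B+\frac{B\,U(x)+c}{H(x)}\le\Bigl(4+\frac{\max\{U(x),1\}}{H(x)}\Bigr)(B+c).
\]
Summing over the epochs completes the proof.\qed
\end{proof}

\begin{lemma}\label{l:lpo}
Suppose that for $A=\LPO$ every admissible set has at most $KB$ packets. Then $R(\LPO,\OPT^*)\le K+7$.
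\end{lemma}
\begin{proof}
Consider a work phase that contains a congested slot. Let $u$ be the first such slot and let $v$ be the last slot of the phase. The flush that follows transmits $B$ packets. Among the missed packets lost in $[u,v]$, at most $B$ arrived before $u$, and at most $B$ are in the buffer of $\OPT^*$ after slot $v$. The rest form an admissible set by Lemma~\ref{l:basic}(1) and (3). So at most $(K+2)\LPO(\sigma)$ missed packets are lost in work phases.

Now consider a flush of $f$ packets that contains a congested slot. Let $f'$ be the size of the next flush, or $0$ if there is none. In the congested slot at least $B-f$ stored packets do not belong to the current flush. Their number cannot decrease before the next flush, so $B\le f+f'$. Among the missed packets lost during the flush, at most $f$ arrived before it, because the buffer then held at most $f$ packets. At most $f$ are transmitted by $\OPT^*$ during the flush. The rest are in the buffer of $\OPT^*$ when the flush ends, and number at most $B\le f+f'$. So at most $4\LPO(\sigma)$ missed packets are lost in flushes.\qed
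\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
A work phase of $\LPO$ has at most $B$ completions. Lemmas~\ref{l:entropy}, \ref{l:po}, and~\ref{l:lpo} therefore give, for both policies,
\begin{equation}\label{eq:both}
R(A,\OPT^*)\le7+\frac{U(x)+1}{H(x)}.
\end{equation}

(1) Let $B\le L$ and take $x=x_B$. Then $\ln\frac1x=(B-1)\ln\lambda_B$ and $\ln\frac1{1-x}=\ln\lambda_B$, so $U(x)/H(x)=L/(B\ln\lambda_B)$. Also $U(x)\ge L/B\ge1$, and Lemma~\ref{l:po} yields
\[
R(\PO,\OPT^*)\le\frac{L}{B\ln\lambda_B}+5.
\]
By \eqref{eq:lambda}, $H(x)\ge x_B(B-1)\ln\lambda_B=\Theta(\ln^2B/B)$, so \eqref{eq:both} gives the bound for $\LPO$.

(2) Let $B\ge L$ and take $x=\rho/L$. Then $U(x)\le\rho+1$ and $H(x)\ge\rho(\rho-\ln\rho)/L$. The right-hand side of \eqref{eq:both} is thus at most $(1+o(1))L/\rho$.

(3) Let $B\ge L^2$. For $\PO$ take $x=1/L$. Then $U(x)\le1+1/L$ and $H(x)\ge x\ln\frac1x+x(1-x)=(\rho+1-1/L)/L$. By Lemma~\ref{l:po},
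\[
R(\PO,\OPT^*)\le5+\frac{L+1}{\rho+1-1/L}=\frac L{\rho+1}+O(1).
\]
For $\LPO$ take $s=\rho+1$, so that $e^{s-1}=L$. Integration by parts gives $\int_0^sg=L\,(s^{-1}+s^{-2}+O(s^{-3}))$. Moreover, $g(s)(L+1)/B=O(1)$. By Lemmas~\ref{l:lazy} and~\ref{l:lpo},
\[
R(\LPO,\OPT^*)\le L\bigl(s^{-1}+s^{-2}+s^{-3}+O(s^{-4})\bigr)+O(1)=\frac{L}{s-1}+O\Bigl(\frac L{s^4}\Bigr),
\]
which is the required bound.\qed
\end{proof}

\section{Conclusion}

We have found the leading term, as $k\to\infty$, of the competitive ratios of $\PO$ and $\LPO$ for every buffer size $B\ge2$. For $\PO$ the bounds match up to an additive constant outside the range $\ln k<B<\ln^2k$. To this precision, an opponent that knows the future and reorders packets does no better in the worst case than a queue that simply drops arrivals when it is full. It remains open to find the lower-order terms in the intermediate range, to determine the ratio of $\LPO$ up to an absolute additive constant, and to extend the analysis to several cores.

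\appendix
\section*{Appendix}

\begin{proof}[of Theorem~\ref{thm:small}]
Write $\lambda=\lambda_B$ and define
\[
f_i=i+1\quad(1\le i<B),\qquad f_i=f_{i-1}+f_{i-B+1}\quad(i\ge B).
\]
This sequence is strictly increasing, and $\lambda^{i-B+1}\le f_i\le B\lambda^i$ by induction. Let $n=\lfloor\log_\lambda\frac{k}{2B}\rfloor$. Since $B\le L$, we have $f_n+BS\le k$. By \eqref{eq:lambda}, $\lambda^B=B^{O(1)}$, so $n>B$ and $f_{n-B+1}\ge k/(2B\lambda^{2B})\ge S$.

We now specify a round. Load packets of lengths $f_n+BS,\ f_{n-1},\dots,f_{n-B+1}$, in this order. After the pause the residuals in $A$, from head to tail, are $f_n,\dots,f_{n-B+1}$. The descent consists of $N=n-B$ packets of lengths $f_{n-B},\dots,f_1$.

We claim that just before the packet of length $f_i$ arrives, the queue of $A$ is
\[
y,\ f_{i+B-1},\ \dots,\ f_{i+1}\qquad\text{for some }y\ge f_{i+B-1}.
\]
This holds for $i=n-B$. If it holds for $i$, then the head is the first packet of maximal residual, so the arrival pushes it out. The queue becomes $f_{i+B-1},\dots,f_i$. During the gap the residual of the new head falls to $f_{i+B-1}-f_i=f_{i+B-2}\ge2$, which gives the claim for $i-1$. The residual of the head never falls below $2$, so $\PO$ and $\LPO$ act identically and transmit nothing.

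After the descent $A$ is full, with residuals at most $f_{B-1}=B$. It rejects all packets of length $S$ in the reset, and $W_A\le B^2<S-1$. Lemma~\ref{l:sep} therefore applies and uses no unit packets. So $A$ transmits exactly $B$ packets in the round. By \eqref{eq:round} and \eqref{eq:lambda},
\[
R(A,X)\ge\frac{n-B}{B}\ge\frac{L-\ln(2B)}{B\ln\lambda}-2=\frac{L}{B\ln\lambda}-O(1),
\]
as claimed.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:belady}]
Use the same rounds, where $X$ is now full when it holds $B'$ packets. The loading, pause, and descent work as before. In the reset $X$ accepts $B'$ packets of length $S$ and transmits nothing for at least $S-1$ slots. Since $W_A<S-1$, waiting until $A$ is empty gives a separated state.

It remains to reach the first separated state. In one slot send $B'$ unit packets followed by a packet of length $4B$. Only $A$ accepts the last packet, and after $B'$ slots $X$ is empty. Then send one unit packet per slot until $A$ is full. This takes fewer than $B$ slots, because $A$ is processing the long packet and transmits nothing. Meanwhile $X$ transmits each unit packet in the slot of its arrival. Now $X$ is empty and $A$ is full, with work at most $5B<S-1$. A reset yields a separated state.\qed
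\end{proof}

\begin{proof}[of Theorem~\ref{thm:large}]
\emph{The round.} Put
\[
\delta=\frac\rho B,\qquad n=\Bigl\lfloor\frac{L-4\rho}{\delta}\Bigr\rfloor,\qquad a_j=\lceil ke^{-\delta j}\rceil\quad(1\le j\le n).
\]
Packet $j$ has length $a_j$. We load packets $1,\dots,B$, which is allowed since $a_1\le k$ and $a_B\ge k/L\ge S$. The descent consists of packets $B+1,\dots,n$. Thus $N=n-B$, and
\begin{equation}\label{eq:N}
\delta N\le L-5\rho,\qquad N\ge B(L/\rho-6).
\end{equation}
Note that $e^{\delta B}=L$ and $\delta\le\rho/L=o(1)$. Put $\eta=2/L^4$. Since $ke^{-\delta n}\ge L^4$,
\begin{equation}\label{eq:ratio}
\frac{a_i-1}{a_j}\ge(1-\eta)e^{\delta(j-i)}\qquad(1\le i\le j\le n).
\end{equation}

We use the word \emph{completed} as in the upper bounds: a packet is completed when its residual reaches $0$ under $\PO$, or $1$ under $\LPO$. During the pause $A$ processes only packets among the first
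\[
c_0=1+\lfloor BS/(a_B-1)\rfloor\le1+B/L\le2B/L.
\]
In particular, $\delta(c_0+1)\le3\rho/L$ and $\delta(c_0+2)\le4\rho/L$.

\smallskip\noindent
\emph{The invariant.} Call a packet \emph{live} if it is stored by $A$ and is not completed. Let $\ell$ be the current number of live packets, and let $j$ be the latest packet to have arrived. We show that the following holds from the end of the pause to the end of the descent:
\begin{quote}
$(*)$ The live packets other than the first are $j-\ell+2,\dots,j$, none of these has been processed, and $e^{\delta\ell}\ge3$.
\end{quote}
It holds at the end of the pause, when $j=B$ and $\ell\ge B-c_0$. Suppose that it has held so far. By \eqref{eq:ratio}, the second live packet $i=j-\ell+2$ satisfies $a_i-1>2a_j$.

If the next event is the arrival of packet $j+1$, then this packet is accepted, since $a_{j+1}\le a_j<a_i$. The lengths are non-increasing and ties are broken towards the head, so only the first or second live packet can be pushed out. Hence the arrival preserves $(*)$.

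If the next event is a completion, then packet $i$ becomes the first live packet, and it cannot be completed in the same gap. So each gap contains at most one completion. A completion preserves all of $(*)$ except possibly the inequality $e^{\delta\ell}\ge3$, which we check below for each policy.

To count completions, give each slot in the gap of packet $j$ the weight $1/a_j$. The whole descent has weight $N$. Let $i$ be the $q$-th packet completed in the round, where $q>c_0$. Packets are completed in order of arrival, so $i\ge q$, and $i$ was not processed in the pause. Suppose that it is first processed in the gap of packet $j$, when $\ell$ packets are live. Then $j-i\ge\ell-1$. The packet receives at least $a_i-1$ cycles, in slots of weight at least $1/a_j$ each. By \eqref{eq:ratio}, these slots have total weight at least
\begin{equation}\label{eq:cost}
(1-\eta)e^{\delta(\ell-1)}.
\end{equation}

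\smallskip\noindent
\emph{Case 1: $A=\PO$.} An arrival either increases $\ell$ by one or leaves it equal to $B$, and each gap has at most one completion. So $\ell\ge B-c_0-1$ throughout, and
\[
e^{\delta(\ell-1)}\ge Le^{-\delta(c_0+2)}\ge L-4\rho.
\]
This establishes $(*)$ and shows that \eqref{eq:cost} is at least $L-5\rho$. By \eqref{eq:N}, the number of packets that $\PO$ transmits before the reset is at most $c_0+N/(L-5\rho)\le c_0+B/\rho$.

\smallskip\noindent
\emph{Case 2: $A=\LPO$.} While $(*)$ holds there is no flush. The buffer stays full, and $\ell$ equals $B$ minus the number of completions. For the $q$-th completed packet, \eqref{eq:cost} therefore applies with $\ell=B-q+1$. If the $Q$-th completion occurs in the descent and $Q>c_0$, then
\[
\frac{\delta N}{1-\eta}\ge\delta\sum_{q=c_0+1}^{Q}e^{\delta(B-q)}\ge e^{\delta(B-c_0-1)}-e^{\delta(B-Q-1)}\ge L-3\rho-e^{\delta(B-Q-1)}.
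\]
Together with \eqref{eq:N}, this gives $e^{\delta(B-Q-1)}\ge2\rho-o(1)\ge3$. So $(*)$ survives this completion. For $Q\le c_0$ it survives because $\ell\ge B-c_0$. Hence $\LPO$ transmits nothing before the reset.

\smallskip\noindent
\emph{The reset.} In both cases $A$ ends the descent with at least $B-c_0-2$ packets of residual at most $a_{n-B}=O(L^5)$. Packets of length $S$ do not push these out. After the $B$ packets of length $S$ have arrived, no residual in $A$ exceeds $S$: if such a packet survived, all $B$ arrivals would have been accepted and kept along with it. Consequently
\[
W_A\le O(BL^5)+(c_0+2)S=O(BS/L).
\]
Lemma~\ref{l:sep} applies and uses $O(B/L)$ unit packets, so $A$ transmits at most $B+O(B/L)$ packets in the reset.

In total, $\PO$ transmits at most $B(1+1/\rho+O(1/L))$ packets per round, and $\LPO$ at most $B(1+O(1/L))$. By \eqref{eq:round} and \eqref{eq:N},
\[
R(\PO,X)\ge\frac{L/\rho-6}{1+1/\rho+O(1/L)}=\frac{L}{\rho+1}-O(1),\qquad
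R(\LPO,X)\ge\frac{L/\rho-6}{1+O(1/L)}=\frac L\rho-O(1),
\]
which proves the theorem.\qed
\end{proof}

\end{document}
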